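\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\pr}{\mathsf{Pr}}
\DeclareMathOperator{\disc}{disc}

\begin{document}
\title{Dense Bipartite Subgraphs and Discrepancy in Arbitrary Graphs,\\ at the Greedy Bound for $G(n,1/2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Das Sarma, Deshpande and Kannan \cite{DDK} showed that a greedy algorithm finds $2\log n$ vertices of $G(n,1/2)$ whose induced subgraph has density $0.951$. This number comes from an entropy integral. Let $D(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and put
\[
p_q(x)=\max\{p\in[q,1] : x\,D(p\|q)\le 1\},\qquad
\gamma_q(\alpha)=\frac{2}{\alpha^2}\int_0^\alpha x\,p_q(x)\,dx .
\]
Once $x\log n$ vertices have been chosen, the best remaining vertex is adjacent to a fraction $p_{1/2}(x)$ of them. So $\alpha\log n$ greedy steps give density $\gamma_{1/2}(\alpha)$, and $\gamma_{1/2}(2)=0.9511\ldots$. For $\log n\ll k\ll n$, the same rule collects about $\frac{\sqrt2}{3}k^{3/2}\sqrt{\ln(n/k)}$ more edges than a typical $k$-set. We know of no polynomial-time algorithm that does better to leading order. The analogous bound for Gaussian matrices \cite{GL} is optimal among online algorithms \cite{BGG}.

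The greedy analysis uses fresh random edges at every step. In this paper we ask whether its conclusion needs a random graph at all. It cannot hold verbatim in every graph of density $1/2$, as a complete bipartite graph shows. There are two classical ways around this example: count the edges between two sets, as in Zarankiewicz's problem, or accept a sparse set in place of a dense one, as in Ramsey's. We obtain the greedy bound for arbitrary graphs in both settings, in the following ranges.

\begin{itemize}
\item Fix $q\in(0,1)$ and $\alpha,\epsilon>0$. Every sufficiently large graph of density at least $q$ contains two disjoint sets of $\lfloor\alpha\log n\rfloor$ vertices with density at least $\gamma_q(\alpha)-\epsilon$ between them. They can be found in randomized polynomial time (Theorem~\ref{thm:pair}). In particular, \emph{every large graph of density $1/2$ has two sets of $\lfloor 2\log n\rfloor$ vertices with density at least $0.951$ between them}.

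\item Let $L=\ln(n/k)$, and suppose that $L\to\infty$ and $L^5=o(k)$. This holds whenever $\log^6n\le k=o(n)$. Then every graph on $n$ vertices has a $k$-set whose number of edges differs from $\frac12\binom k2$ by at least $(\frac{\sqrt2}{3}-o(1))k^{3/2}\sqrt L$ (Theorem~\ref{thm:disc}). This is an existence statement, and it does not cover sets of logarithmic size.
\end{itemize}

Random graphs show that the deviation guaranteed by the second result is within a factor $2\sqrt2/3=0.942\ldots$ of the best possible. The same holds for the first result as $\alpha\to\infty$. Equivalently, the exponents in these Ramsey and Zarankiewicz problems are determined up to a factor $9/8+o(1)$.

For the first problem, the counting argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{KST} gives density $p_q(\alpha)$, which is about $0.89$ for $q=1/2$ and $\alpha=2$. The closest embedding results we know are those of F\"uredi and West \cite{FW} and of Grzesik, Janzer and Nagy \cite{GJN}, which concern blow-ups of trees. For the second problem, Erd\H{o}s and Spencer \cite[Theorem 7.1]{ES} found the order of magnitude, for sets of at most $k$ vertices and with constant $10^{-3}$. Kang, Pach, Patel and Regts \cite{KPPR} used their theorem to place the exponent of a quasi-Ramsey number between $\nu^2+1$ and about $10^6\nu^2+1$. We lower the upper bound to $2\nu^2+1$ (Corollary~\ref{cor:quasi}).

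Our first proof resamples vertices from conditional distributions so as to preserve marginals. This device comes from entropy proofs of cases of Sidorenko's inequality \cite{Sz}, and it also underlies \cite{GJN}. Our second proof tilts probability measures by a martingale, in the manner of Eldan's stochastic localization \cite{El,CE}. The density of triangles then cancels between the graph and its complement, as it does in Goodman's theorem \cite{Go}.

We write $\log$ for the logarithm to base $2$ and $V$ for the set of $n$ vertices. The number of edges inside $S$ is $e(S)$, and $\disc(S)=e(S)-\frac12\binom{|S|}2$. The density of the graph is $e(V)/\binom n2$. The density between disjoint sets $A$ and $B$ is the number of edges joining them divided by $|A||B|$.

Section~\ref{sec:pair} proves the first result and Section~\ref{sec:disc} the second. The two sections are independent. Section~\ref{sec:ub} compares them with random graphs, and Section~\ref{sec:concl} lists open problems.

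\section{Algorithm for finding a dense pair of sets in any graph}
\label{sec:pair}

Fix $q,\alpha,\epsilon$, let $k=\lfloor\alpha\log n\rfloor$, and let the input graph have density at least $q$. The Riemann sums $r^{-2}\sum_{j\le r}(2j-1)p_q(j\alpha/r)$ converge to $\gamma_q(\alpha)$. We can therefore fix an integer $r$, a number $\eta>0$ and rationals $\pi_1,\dots,\pi_r\in(q,1)$ such that
\begin{equation}\label{eq:targets}
\frac{j\alpha}{r}D(\pi_j\|q)\le1-3\eta\quad\text{for all } j,\qquad
\frac1{r^2}\sum_{j=1}^r(2j-1)\pi_j\ge\gamma_q(\alpha)-\frac\epsilon4 .
\end{equation}
We then choose a large integer $m$, then a small $\delta>0$, and finally let $n\to\infty$. Constants hidden by $O(\cdot)$ in this section do not depend on $m,\delta,n$. Put
\[
s=\lfloor k/r\rfloor,\qquad m_j=m^{r+1-j},\qquad h=m_1+\dots+m_r .
\]

We use the following standard consequence of Szemer\'edi's regularity lemma and the counting lemma (see \cite{KS}). There are disjoint sets $U,W$, each of size at least $cn$ with $c=c(h,\delta)>0$, such that:
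\begin{itemize}
\item the density $q'$ between $U$ and $W$ is at least $q-\delta$;
\item for $h$ independent uniform vertices from each set, the $h^2$ adjacency indicators are within total variation distance $\delta$ of independent Bernoulli$(q')$ variables.
\end{itemize}
Such a pair can be found in polynomial time, by computing a regular partition \cite{ADLRY} and testing each of its pairs by enumeration.

Let $p_j=\max(\pi_j,q')$. For small $\delta$, the first condition in \eqref{eq:targets} gives
\begin{equation}\label{eq:budget}
j\,s\,D(p_j\|q')\le(1-2\eta)\log n .
\end{equation}
For $x\in U$ and $y\in W$, let $\omega_j(x,y)$ be $p_j/q'$ if $xy$ is an edge and $(1-p_j)/(1-q')$ otherwise. If $p_j=q'$, let $\omega_j\equiv1$. In all cases $|\log\omega_j|=O(1)$.

The algorithm starts with $h$ random \emph{witnesses} in $U$ and $h$ in $W$. On each side, $m_j$ of them have \emph{level} $j$. For witnesses $x\in U$ of level $i$ and $y\in W$ of level $j$, write $\omega(x,y)=\omega_{\max(i,j)}(x,y)$.

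\begin{framed}
\noindent{\sc Resampling algorithm to pick a dense pair:}\\
Input: the pair $(U,W)$.\\
Output: sets $A\subseteq U$ and $B\subseteq W$ of size $k$.
\begin{enumerate}
\item Draw the witness tuples $X\in U^h$ and $Y\in W^h$ with probability proportional to $\prod_{x\in X,\,y\in Y}\omega(x,y)$. Start with empty lists $A,B$ and an empty record $C$.
\item For $i=1$ to $r$ do:
\begin{enumerate}
\item Draw $\lfloor s/m_i\rfloor$ independent samples from the conditional law of the whole tuple $X$ given $(Y,C)$. Append the samples to $C$, and their level-$i$ entries to $A$. Then move the level-$i$ witnesses from $X$ to $C$.
\item Do the same on the other side, sampling $Y$ given $(X,C)$ and appending to $B$.
\end{enumerate}
\item Delete repeated entries from $A$ and $B$, and pad both to size $k$ arbitrarily.
\end{enumerate}
\end{framed}

The conditional laws refer to this random experiment, with the graph fixed. The witnesses take the place of fresh random edges. Every chosen vertex is biased towards the later witnesses on the other side, so a good continuation is known to exist. What we must show is that a witness has many equally good substitutes. Witnesses on the same side may become strongly dependent given $C$, which is why we resample whole tuples. The sizes $m_1\gg m_2\gg\cdots$ make the unused entries cheap.

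Reweighting a Bernoulli$(q')$ indicator by $\omega_j$ makes it Bernoulli$(p_j)$. Hence, for small $\delta$, the law in Step 1 has two properties.
\begin{itemize}
\item[(W1)] It is at most $K$ times the uniform law, where $K$ does not depend on $n$.
\item[(W2)] Up to a total variation error that tends to $0$ with $\delta$, the adjacency indicators are independent, and witnesses of levels $i$ and $j$ are adjacent with probability $p_{\max(i,j)}$.
\end{itemize}

\begin{lemma}\label{lem:form}
At every stage, the law of $(X,Y)$ given $C$ is proportional to
\[
F_1(X)\,F_2(Y)\prod_{x\in X,\,y\in Y}\omega(x,y),
\]
where $F_1$ and $F_2$ are positive functions depending on $C$.
\end{lemma}
\begin{proof}
This holds after Step 1. By Bayes' rule, recording a sample of $X$ multiplies the law by the probability of that sample given $(Y,C)$. This is a positive function of $Y$ alone. Samples of $Y$ are symmetric. Moving a witness into $C$ fixes its value, and the factors $\omega$ containing it become functions of the opposite tuple alone.
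\end{proof}

If $X'$ is sampled given $(Y,C)$, then $(X',Y,C)$ has the same law as $(X,Y,C)$. This remains true when $C$ includes the earlier samples of the same step, since these samples and $X$ are conditionally independent. The same holds with the sides exchanged. This controls the number of edges.

\begin{lemma}\label{lem:edges}
Let $x'\in A$ and $y'\in B$ be entries sampled in the positions of the witnesses $x$ and $y$. Then $(x',y')$ has the same law as $(x,y)$.
\end{lemma}
\begin{proof}
Say $x'$ is drawn first; the other case is symmetric. When $y'$ is drawn, $x'$ is in the record, so $(x',y')$ has the law of $(x',y)$. When $x'$ is drawn, $y$ is still in $Y$, so $(x',y)$ has the law of $(x,y)$.
\end{proof}

The next lemma is where the greedy budget \eqref{eq:budget} is used.

\begin{lemma}\label{lem:repeat}
Each entry of $A$ or $B$ repeats an earlier entry with probability at most $O(m^{-1/2})+o(1)$.
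\end{lemma}
\begin{proof}
Consider an entry $y'$ of $B$. It belongs to a sample $Y'$ drawn in round $j$, in the position of a level-$j$ witness $y$. By (W1), two entries of $Y'$ coincide with probability $o(1)$. Let $\mathcal S$ be the set of vertices in the record just before $Y'$ is drawn, so that $|\mathcal S|=O(\log n)$ for large $n$. Since $\pr(y'\in\mathcal S)=\pr(y\in\mathcal S)$, it suffices to bound the latter.

Let $Z$ consist of all witnesses other than $y$ and all samples drawn before $Y'$. The set $\mathcal S$ and all earlier records are functions of $Z$. The joint probability $P(y,Z)$ is the probability of the witnesses, multiplied by the conditional probabilities with which the samples were drawn. For samples of $Y$, these factors do not involve $y$. For a sample $X'$ drawn in round $i\le j$, write $\omega(X',y)=\prod_{x\in X'}\omega(x,y)$. By Lemma~\ref{lem:form}, its factor is
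\begin{equation}\label{eq:kernel}
\frac{R_i(X')\,\omega(X',y)}{\Phi_i},\qquad \Phi_i=\sum_{X''}R_i(X'')\,\omega(X'',y).
\end{equation}
Here $R_i$ is the distribution proportional to $F_1(X')\prod_{\tilde y}\omega(X',\tilde y)$, where $\tilde y$ runs over the other witnesses in $Y$. It does not involve $y$. Using (W1), we get
\[
P(y,Z)\le\frac{K\,\Lambda\,Q(Z)}{|W|},\qquad
\Lambda=\prod_{i\le j}\ \prod_{X'\text{ drawn in round }i}\frac{\omega(X',y)}{\Phi_i}.
\]
Here $Q$ is a probability distribution: the other witnesses are uniform, the samples of $X$ are drawn from the $R_i$, and the samples of $Y$ are drawn as before. Summing over $Z$ and over $y\in\mathcal S$ gives
\begin{equation}\label{eq:small}
\pr\bigl(y\in\mathcal S,\ \Lambda\le n^{1-\eta}\bigr)\le\frac{K\,n^{1-\eta}\,O(\log n)}{cn}=o(1).
\end{equation}

It remains to bound $\Lambda$. Let $X$ be the witness tuple at the start of round $i$. For each sample $X'$ of that round, $\log\omega(X',y)$ has the law of $\log\omega(X,y)$. This is a sum of $m_i$ bounded terms from level $i$ and at most $2m_i/m$ bounded terms from higher levels. Up to the error in (W2), the former are independent with mean $D(p_j\|q')$, because $i\le j$. So for small $\delta$,
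\[
\E\,\bigl|\log\omega(X',y)-m_iD(p_j\|q')\bigr|=O(\sqrt{m_i}+m_i/m)=O(m_i/\sqrt m).
\]
Next, \eqref{eq:kernel} is the law of $X$ given $(Y,C)$, so $1/\Phi_i=\E[1/\omega(X,y)\mid Y,C]$. For each $l$, the function $1/\omega_l$ has mean $1$ under a Bernoulli$(p_l)$ indicator. Thus (W2) gives
\[
\E[1/\Phi_i]=\E[1/\omega(X,y)]\le2 ,
\]
and by Jensen's inequality $\E\max(0,\log(1/\Phi_i))\le\log3$.

Round $i$ has at most $s/m_i$ samples, and $m_i\ge m$. Adding these estimates,
\[
\E\max\bigl(0,\ \log\Lambda-j\,s\,D(p_j\|q')\bigr)=O(k/\sqrt m).
\]
By \eqref{eq:budget} and Markov's inequality, $\pr(\Lambda>n^{1-\eta})=O(m^{-1/2})$. With \eqref{eq:small}, this proves the claim for $B$. The proof for $A$ is the same with the sides exchanged, and involves only the rounds $i<j$.
\end{proof}

\begin{theorem}\label{thm:pair}
Fix $q\in(0,1)$ and $\alpha,\epsilon>0$. Every graph with $n\ge n_0(q,\alpha,\epsilon)$ vertices and density at least $q$ contains two disjoint sets of $\lfloor\alpha\log n\rfloor$ vertices with density at least $\gamma_q(\alpha)-\epsilon$ between them. A randomized algorithm finds them with high probability in polynomial time, where the degree of the polynomial depends on $q,\alpha,\epsilon$.
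\end{theorem}
\begin{proof}
Each round adds $(1-o(1))k/r$ entries to each list. Exactly $2j-1$ pairs of levels have maximum $j$. By Lemma~\ref{lem:edges}, (W2) and \eqref{eq:targets}, the expected number of adjacent pairs of entries is at least $(\gamma_q(\alpha)-\epsilon/3)k^2$.

Deleting a repeated entry destroys at most $k$ pairs. By Lemma~\ref{lem:repeat}, for large $m$ the expected density of the output is at least $\gamma_q(\alpha)-\epsilon/2$. The density is at most $1$, so it is at least $\gamma_q(\alpha)-\epsilon$ with probability at least $\epsilon/2$. We run the algorithm $\lceil\log n\rceil$ times and keep the best output.

For the running time, store the law of $(X,Y)$ given $C$ as a table of at most $n^{2h}$ rationals. Each of the $2r$ steps samples from this table, to negligible error, and updates it by Bayes' rule. This takes time polynomial in $n$ and the length of the table. Since $r$ and $h$ are constants, the total time is polynomial.
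\end{proof}

\section{Lower bound on the discrepancy of $k$-sets in any graph}
\label{sec:disc}

In this section $L=\ln(n/k)\to\infty$ and $L^5=o(k)$. Put $\beta=\sqrt{L/k}$, so that $\beta L^2\to0$. Let $M(u,v)$ be $1$ on edges, $-1$ on non-edges and $0$ on the diagonal, and let
\[
\Delta(S)=\tfrac12\mathbf 1_S^TM\mathbf 1_S=2\disc(S).
\]
We want a $k$-set with $|\Delta(S)|\ge(\frac{2\sqrt2}3-o(1))\beta k^2$. We may therefore assume in all the lemmas that
\begin{equation}\label{eq:assume}
|\Delta(S)|\le\beta k^2\quad\text{for every $k$-set } S.
\end{equation}
We first extend this bound to weighted sets.

\begin{lemma}\label{lem:bilinear}
There is an absolute constant $C_0$ such that $|x^TMy|\le C_0\beta k^2$ for all $x,y\in[-1,1]^V$ with $\|x\|_1,\|y\|_1\le k$.
\end{lemma}
\begin{proof}
Let $|S|=j$ with $2\le j\le k$. Let $a,b,c$ be the averages of $M$ over pairs of distinct vertices with two, one and no vertices in $S$. The mean of $\Delta$ over $k$-sets with $i$ vertices in $S$ is
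\[
P(i)=\binom k2c+\binom i2(a-c)+i(k-i)(b-c),
\]
and $|P(i)|\le\beta k^2$ for $0\le i\le j$. Take $i=\lfloor j/2\rfloor$ and $\lambda=\frac{j(k-j)}{i(k-i)}\le\frac ji\le3$. Then
\[
P(j)-P(0)-\lambda\bigl(P(i)-P(0)\bigr)=(a-c)\left(\binom j2-\lambda\binom i2\right).
\]
The left side is at most $8\beta k^2$ in absolute value, and the last factor is at least $j^2/4$. Also $\binom k2|c|\le\beta k^2$. Hence $|\Delta(S)|=\binom j2|a|\le17\beta k^2$. For $j>k$, averaging over $k$-subsets gives $|\Delta(S)|\le2\beta j^2$.

Now let $x\in[0,1]^V$ with $\|x\|_1\le k$, and put each $v$ in $S$ independently with probability $x(v)$. Then $x^TMx=2\E\Delta(S)=O(\beta k^2)$. Applying this to $x$, $y$ and $(x+y)/2$ proves the lemma for nonnegative vectors. The general case follows by splitting into positive and negative parts.
\end{proof}

Fix an integer $r$ and a number $0<\eta<1/4$, and put
\[
\tau=e^{-\eta L},\qquad \zeta=\beta^2+\beta e^{-\eta^2L}.
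\]
Our assumptions on $k$ give
\begin{equation}\label{eq:range}
L^2\zeta=o(\beta).
\end{equation}
Call a probability distribution $\mu$ on $V$ \emph{flat} if $\mu(v)\le\tau/k$ for all $v$. Write $\|g\|_\mu^2=\sum_v\mu(v)g(v)^2$.

\begin{lemma}\label{lem:field}
Let $\mu$ be flat, and let $g=Mz$ with $\|z\|_\infty\le1/k$ and $\|z\|_1\le1$. Then, for every $R\subseteq V$,
\[
\sum_{v\in R}\mu(v)|g(v)|\le C_0\beta\,(\tau+\mu(R)),\qquad\text{and}\qquad\|g\|_\mu^2=O(\zeta).
\]
\end{lemma}
\begin{proof}
For the first bound, apply Lemma~\ref{lem:bilinear} to $y=kz$ and
\[
x(v)=\frac{k\,\mu(v)\,\mathbf 1_R(v)\operatorname{sign}g(v)}{\tau+\mu(R)} .
\]
For the second, let $R=\{v:|g(v)|>2C_0\beta\}$ and $I=\sum_{v\in R}\mu(v)|g(v)|$. The first bound gives $I\le C_0\beta\tau+I/2$. Since $|g|\le1$, we get $\|g\|_\mu^2\le4C_0^2\beta^2+2C_0\beta\tau$.
\end{proof}

Up to a constant factor, the lemma applies to every function $g(v)=\E_{w\sim\mu'}M(v,w)h(w)$ with $\mu'$ flat and $h$ bounded. From now on, hidden constants may depend on $r$ and $\eta$ unless we say otherwise.

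We choose vertices in $r$ rounds of $s=\lfloor k/r\rfloor$ steps. Round $j$ draws from a distribution $\mu_j$, which has been tilted towards every vertex of the earlier rounds with strength
\[
b_j=\sqrt{\frac{2(1-4\eta)L}{js}}=O(\beta).
\]
The direction of the tilt is a centered row of $M$. At a step of round $i$, define it from the current distributions as follows. Let $d=M\mu_i$. For $j>i$, call $v$ \emph{heavy} for $\mu_j$ if $\mu_j(v)>\tau/(2k)$. If the heavy vertices have mass more than $1/2$, set $a_j\equiv0$ and $c_j\equiv0$. Otherwise, let $a_j$ be the indicator of the vertices that are not heavy, and let
\[
c_j(u)=\frac{\sum_va_j(v)\mu_j(v)\bigl(M(u,v)-d(v)\bigr)}{\sum_va_j(v)\mu_j(v)} .
\]
In both cases put
\[
f_j(u,v)=a_j(v)\bigl(M(u,v)-d(v)-c_j(u)\bigr),\qquad \rho_j=\mu_j(\{v:a_j(v)=0\}).
\]

\begin{framed}
\noindent{\sc Tilting process to pick a dense or sparse subgraph:}\\
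Input: a graph and a sign $\sigma\in\{+1,-1\}$.\\
Output: a set $S$ of size $k$.
\begin{enumerate}
\item Let $\mu_1,\dots,\mu_r$ be uniform on $V$, and let $S=\emptyset$.
\item For $i=1$ to $r$, repeat $s$ times:
\begin{enumerate}
\item Draw $u$ from $\mu_i$ and add it to $S$.
\item For all $j>i$ and $v\in V$, set $\mu_j(v)\leftarrow\mu_j(v)\bigl(1+\sigma b_jf_j(u,v)\bigr)$.
\end{enumerate}
\item Add uniformly random new vertices to $S$ until $|S|=k$.
\end{enumerate}
\end{framed}

We have $|f_j|\le4$, and $f_j(u,v)$ has mean zero both over $v\sim\mu_j$ and over $u\sim\mu_i$. So each $\mu_j$ remains a probability distribution and is a martingale. It also remains flat, because the masses of heavy vertices do not change. By Lemma~\ref{lem:field},
\begin{equation}\label{eq:centering}
\|d\|_{\mu_j}^2=O(\zeta),\qquad\|c_j\|_{\mu_i}^2=O(\zeta).
\end{equation}
The strengths $b_j$ are just small enough for heavy vertices to be rare.

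\begin{lemma}\label{lem:heavy}
At every step, $\E\rho_j=O(e^{-\eta^2L})$.
\end{lemma}
\begin{proof}
Fix $v$ and let $w=n\mu_j(v)$. By \eqref{eq:centering}, $\E_uf_j(u,v)^2\le1+o(1)$. Taylor's theorem shows that one update multiplies $w^{1+\eta}$, in conditional expectation, by at most $\exp\bigl((1+o(1))\eta(1+\eta)b_j^2/2\bigr)$. There are fewer than $js$ updates, so
\[
\E w^{1+\eta}\le\exp\bigl((1+o(1))\eta(1+\eta)(1-4\eta)L\bigr)\le e^{\eta(1-2\eta)L}.
\]
The vertex $v$ is heavy exactly when $w>e^{(1-\eta)L}/2$. Hence $\E[w\,\mathbf 1_{v\text{ heavy}}]\le2e^{-\eta^2L}$. Averaging over $v$ gives the same bound for the expected heavy mass, and $\rho_j$ is at most twice that mass.
\end{proof}

In an arbitrary graph, tilting two distributions towards the same vertex changes the density between them. The accumulated change may be as large as the gain we are after. We show that it is nearly the same for both signs $\sigma$. For independent $x\sim\mu_j$, $y\sim\mu_l$ and $z\sim\mu_m$, let
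\[
\theta_{jl}=\E_{x,y}M(x,y),\qquad T_{jlm}=\E_{x,y,z}M(x,y)M(y,z)M(z,x).
\]

\begin{lemma}\label{lem:drift}
Condition on the history before a step of round $i$.
\begin{enumerate}
\item[(a)] For $i<j<l$, the expected change of $\theta_{jl}$ is $b_jb_l\bigl(T_{ijl}+O(\zeta+\beta\rho_j+\beta\rho_l)\bigr)$. For $i=j<l$ it is $0$.
\item[(b)] For $i\le j<l<m$, the expected change of $T_{jlm}$ is $O(\beta^2\zeta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expand the product of the update factors, recalling that $\mu_i$ is not updated. Terms containing exactly one $f$ have mean zero over $u\sim\mu_i$.

(a) If $i=j$, nothing remains. If $i<j$, then since $\sigma^2=1$ what remains is
\[
b_jb_l\,\E_{u,x,y}f_j(u,x)f_l(u,y)M(x,y).
\]
We replace $f_j(u,x)$ by $M(u,x)$, using
\[
|M(u,x)-f_j(u,x)|\le(1-a_j(x))+|d(x)|+|c_j(u)|.
\]
For fixed $u$, Lemma~\ref{lem:field} applies to $g_u(x)=\E_yM(x,y)f_l(u,y)$. So the first term contributes an error $O(\beta(\tau+\rho_j))$. The other two contribute $O(\zeta)$, by Cauchy--Schwarz and \eqref{eq:centering}. Replacing $f_l(u,y)$ by $M(u,y)$ in the same way leaves $T_{ijl}$.

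(b) A term with two factors $f$, say $f_j$ and $f_l$, equals
\[
b_jb_l\,\E_{x,y}\Bigl[M(x,y)\cdot\E_u\bigl[f_j(u,x)f_l(u,y)\bigr]\cdot\E_z\bigl[M(x,z)M(z,y)\bigr]\Bigr].
\]
Fix $y$ and view the two inner expectations as functions of $x$. The second has squared norm $O(\zeta)$ by Lemma~\ref{lem:field}. So does the first: after expanding $f_j$, the part containing $M(u,x)$ is covered by Lemma~\ref{lem:field}, and the parts containing $d$ and $c_j$ by \eqref{eq:centering}. By Cauchy--Schwarz the term is $O(\beta^2\zeta)$.

The term with three factors $f$, if present, has coefficient $O(\beta^3)$. Fix $u$ and $x$. By Lemma~\ref{lem:field}, the function $y\mapsto\E_zM(y,z)M(z,x)f_m(u,z)$ has mean absolute value $O(\beta)$. All other factors are bounded, so this term is $O(\beta^4)=O(\beta^2\zeta)$.
\end{proof}

We now add up the contributions of all pairs of chosen vertices.

\begin{lemma}\label{lem:total}
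There is a number $\Theta$, not depending on $\sigma$, such that the output satisfies
\[
\Bigl|\,\E\Delta(S)-\Theta-\sigma s^2\sum_{l=1}^r(l-1)b_l\Bigr|\le\Bigl(\frac{C_0}{r}+o(1)\Bigr)\beta k^2 .
\]
\end{lemma}
\begin{proof}
Let $\theta_0$ and $T_0$ be the values of $\theta$ and $T$ for uniform distributions. There are at most $k$ steps, and $k\beta^2=L$. So Lemma~\ref{lem:drift}(b) gives $\E T_{ijl}=T_0+O(L\zeta)$ throughout round $i$, for $i<j<l$. By Lemmas~\ref{lem:heavy} and~\ref{lem:drift}(a), throughout round $j$ we have
\begin{equation}\label{eq:theta}
\E\theta_{jl}=\theta_0+(j-1)s\,b_jb_lT_0+O(L^2\zeta)\qquad(j<l).
\end{equation}
The error is $o(\beta)$ by \eqref{eq:range}.

Let $u_t$ be the vertex drawn at step $t$, let $S_t=\{u_1,\dots,u_t\}$, and let $\chi_t$ be the indicator of $u_t\notin S_{t-1}$. By flatness, $\chi_t=0$ has conditional probability at most $\tau$. Step 3 therefore adds at most $r+\tau k$ vertices on average. By Lemma~\ref{lem:bilinear}, each of them changes $\Delta$ by $O(\beta k)$ in conditional expectation. So, up to $o(\beta k^2)$, we need the expectation of
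\[
\Delta(S_{rs})=\sum_{t<t'}\chi_t\chi_{t'}M(u_t,u_{t'}).
\]
Dropping $\chi_{t'}$ changes this sum by $\sum_{t'}(1-\chi_{t'})(M\mathbf 1_{S_{t'-1}})(u_{t'})$. By Lemma~\ref{lem:field}, with $z=\mathbf 1_{S_{t'-1}}/k$ and $R=S_{t'-1}$, the expected change is $O(\beta\tau k^2)$.

It remains to evaluate $\E[\chi_tM(u_t,u_{t'})]$ for $t<t'$. Let $t$ be in round $j$ and $t'$ in round $l$.

Suppose $j=l$. Given the history through step $t$, the vertex $u_{t'}$ has law $\mu_j$. By Lemma~\ref{lem:field}, the term is at most $2C_0\beta$ in absolute value. There are at most $k^2/(2r)$ such terms.

Suppose $j<l$. By the martingale property, given the history through step $t$, the law of $u_{t'}$ is the value of $\mu_l$ just after that step. In terms of the distributions just before step $t$, the term equals
\[
\E\Bigl[\chi_t\Bigl((M\mu_l)(u_t)+\sigma b_l\,\E_{v\sim\mu_l}M(u_t,v)f_l(u_t,v)\Bigr)\Bigr].
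\]
Dropping $\chi_t$ costs $O(\beta\tau)$, by flatness and Lemma~\ref{lem:field}. The first part is then $\E\theta_{jl}$. For the second, $M(u,v)^2=1$ unless $u=v$, so \eqref{eq:centering} and Lemma~\ref{lem:heavy} give
\[
\E\,M(u_t,v)f_l(u_t,v)=1-O(\tau/k+\E\rho_l+\sqrt\zeta)=1-o(1).
\]
By \eqref{eq:theta}, the term is $\theta_0+(j-1)s\,b_jb_lT_0+\sigma b_l+o(\beta)$. There are $s^2$ such terms for each $j<l$. The lemma follows with $\Theta=s^2\sum_{j<l}\bigl(\theta_0+(j-1)s\,b_jb_lT_0\bigr)$.
\end{proof}

\begin{theorem}\label{thm:disc}
Let $L=\ln(n/k)$, and suppose that $L\to\infty$ and $L^5=o(k)$. Every graph on $n$ vertices contains a set $S$ of exactly $k$ vertices with
\[
|\disc(S)|\ge\Bigl(\frac{\sqrt2}{3}-o(1)\Bigr)k^{3/2}\sqrt L .
\]
\end{theorem}
\begin{proof}
If \eqref{eq:assume} fails, we are done. Otherwise, apply Lemma~\ref{lem:total} with $\sigma=+1$ and with $\sigma=-1$, and subtract. The number $\Theta$ cancels, which gives
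\[
\max_{|S|=k}|\Delta(S)|\ge s^2\sum_{l=1}^r(l-1)b_l-\Bigl(\frac{C_0}r+o(1)\Bigr)\beta k^2 .
\]
The first term equals
\[
(1-o(1))\,\beta k^2\sqrt{2(1-4\eta)}\cdot r^{-3/2}\sum_{l=1}^r\frac{l-1}{\sqrt l}.
\]
The last factor tends to $2/3$ as $r\to\infty$. Since $r$ and $\eta$ were arbitrary, $\max|\Delta(S)|\ge(\frac{2\sqrt2}3-o(1))\beta k^2$. Finally, $\Delta=2\disc$ and $\beta k^2=k^{3/2}\sqrt L$.
\end{proof}

The passage from discrepancy to minimum degree below follows \cite{EP,KPPR}. By \cite[Theorem 3(b)]{KPPR}, the exponent cannot be smaller than $\nu^2+1$.

\begin{corollary}\label{cor:quasi}
Fix $\nu,\epsilon>0$ and let $k$ be large. If a graph has at least $k^{2\nu^2+1+\epsilon}$ vertices, then it or its complement has an induced subgraph on some $\ell\ge k$ vertices with minimum degree at least $\frac{\ell-1}2+\nu\sqrt{(\ell-1)\ln\ell}$.
\end{corollary}
\begin{proof}
We may assume $n=\lceil k^{2\nu^2+1+\epsilon}\rceil$. Let $\phi(\ell)=\sum_{i\le\ell}\nu\sqrt{(i-1)\ln i}$, and call $|\disc(S)|-\phi(|S|)$ the \emph{score} of $S$. Choose $\lceil\ln^2k\rceil$ disjoint sets in turn, each of maximum score among the unused vertices. Deleting a vertex cannot raise the score of a chosen set, so each one satisfies the degree condition in the graph or its complement. Suppose they all have fewer than $k$ vertices.

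At least $n/2$ vertices then remain at every stage. Let $k'=\lceil k\ln k\rceil$. By Theorem~\ref{thm:disc} applied to sets of size $k'$, every chosen score is at least
\[
\Bigl(\frac{\sqrt2}3\sqrt{2\nu^2+\epsilon}-\frac23\nu-o(1)\Bigr)k'^{3/2}\sqrt{\ln k}=\Omega\bigl(k'^{3/2}\sqrt{\ln k}\bigr).
\]
The scores are nonincreasing and at most $k^2$. So some $60$ consecutive scores lie in $[\xi/2,\xi]$, where $\xi$ is the first of them. Thirty of these sets have discrepancies of the same sign, with a sum $\Sigma$ satisfying $|\Sigma|\ge15\xi$.

Let $R$ be the union of these thirty sets, and let $R'$ be the union of a uniformly random subfamily. Then $4\E\disc(R')-\disc(R)=\Sigma$. Hence some union has discrepancy at least $3\xi$ in absolute value. Since $\phi(30k)=o(\xi)$, its score exceeds $\xi$. This contradicts the choice of the set with score $\xi$.
\end{proof}

\section{Upper bounds from random graphs}
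\label{sec:ub}

The usual first-moment calculation, as in \cite{DDK}, limits how far our two theorems could be improved.

\begin{theorem}\label{thm:ub}
The following hold with high probability.
\begin{enumerate}
\item[(a)] For fixed $q$, $\alpha$ and $p>p_q(\alpha/2)$, the graph $G(n,q)$ has no two disjoint sets of $\lfloor\alpha\log n\rfloor$ vertices with density at least $p$ between them.
\item[(b)] For $k\to\infty$ and $L=\ln(n/k)$, every $k$-set of $G(n,1/2)$ has $|\disc(S)|\le\frac12k^{3/2}\sqrt{L+2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We may assume $p\le1$, so that $\alpha D(p\|q)>2$. Let $k=\lfloor\alpha\log n\rfloor$. By the Chernoff bound, the expected number of such pairs is at most $n^{2k}2^{-k^2D(p\|q)}=o(1)$.

(b) By Hoeffding's inequality, a given set violates the bound with probability at most $2e^{-k(L+2)}$. There are at most $e^{k(L+1)}$ sets.
\end{proof}

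As $x\to\infty$ we have $p_q(x)-q\sim c_q/\sqrt x$ for some $c_q>0$. So for large $\alpha$, Theorem~\ref{thm:pair} guarantees an excess density of about $\frac43c_q/\sqrt\alpha$, while part (a) rules out more than about $\sqrt2\,c_q/\sqrt\alpha$. The ratio is $2\sqrt2/3$, which is also the ratio between Theorem~\ref{thm:disc} and part (b).

In Ramsey terms, let $R(k,\epsilon)$ be the least $n$ such that every graph on $n$ vertices has a $k$-set whose density differs from $1/2$ by at least $\epsilon$. For $k^{-1/2}\ll\epsilon\ll k^{-2/5}$, Theorems~\ref{thm:disc} and~\ref{thm:ub} give
\[
(1-o(1))\,\epsilon^2k\ \le\ \ln\frac{R(k,\epsilon)}k\ \le\ \Bigl(\frac98+o(1)\Bigr)\epsilon^2k .
\]
For comparison, the exponents in the classical bounds $2^{k/2}$ and $4^k$ for Ramsey numbers differ by a factor of $4$.

\section{Conclusions}
\label{sec:concl}

Does Theorem~\ref{thm:disc} hold as soon as $L\to\infty$ and $k/L\to\infty$? This would give the factor $9/8+o(1)$ for fixed $\epsilon$, in the limit $\epsilon\to0$. We were not able to prove it. The condition $L^5=o(k)$ enters through \eqref{eq:range}, which keeps the expected triangle density nearly constant during the process.

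Which side of the factor $9/8$ is correct? Either some graphs have no subgraph much better than the one greedy finds in $G(n,1/2)$, or every graph has a better one. An efficient proof of the second alternative would also beat the greedy algorithm on random graphs. As a concrete case, does every large graph of density $1/2$ have two sets of $2\log n$ vertices with density $0.952$ between them?

\end{document}
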